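\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Proof of the Stability of Power Spectrum Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The power spectrum of a unit vector records how its energy is distributed over the eigenvalues of an $n\times n$ Hermitian matrix. Yacoubou Djima and Yim used analytic perturbation theory to show that this measure is an $n$-Lipschitz function of the matrix, from the operator norm to the $1$-Wasserstein distance. We prove their theorem in two displayed lines, by treating the inner products between two spectral decompositions of the vector as a transport plan with complex entries. The only theorem of linear algebra that we need is the spectral theorem. A change in the last step lowers the constant to the square root of the number of atoms of either power spectrum.
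\end{abstract}

\maketitle

{\small{\it Keywords:} Power spectrum, Graph Laplacian, Wasserstein distance, Matrix perturbation, Kirkwood--Dirac distribution}

\section{Introduction}

Learning tasks on graphs and point clouds often describe a vertex through the eigenvalues and eigenvectors of a Laplacian. Since the data are noisy, such a description should change little when the Laplacian is perturbed. Eigenvectors fail this test, as they can turn abruptly when two eigenvalues approach each other. In~\cite{DY}, Yacoubou Djima and Yim work instead with the power spectrum signature, a probability measure on the eigenvalues, and apply it to clustering and graph regression. Their main theorem states that this signature is Lipschitz in the $1$-Wasserstein distance, with a constant that involves no eigengap.

Related estimates have a long history in operator theory, where one compares $g(H)$ with $g(H')$ for a Lipschitz function $g$~\cite{Kittaneh,Far85,AP}. They also occur in network analysis: in~\cite[Theorem 4.2]{DBB}, the Wasserstein variation of the density of states is bounded by the Frobenius norm of the perturbation. In quantum mechanics, a power spectrum is the distribution of an observable in a pure state, and Wasserstein distances between such distributions serve to quantify measurement error~\cite{BLW}.

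\subsection{Contribution and Organization}

We give a short, self-contained proof of the stability theorem of~\cite{DY} in its full generality. The contribution is the argument, since sharper constants can already be extracted from the operator theory literature.

Section~\ref{sec:signatures} sets up the signature, reviews the existing routes to the theorem, and identifies the ideas we borrow. Section~\ref{sec:stability} contains the proof, followed by a refinement of the constant on which the proof does not depend.

\section{Power Spectra and Their Distances}\label{sec:signatures}

\subsection{Preliminaries and Notation}

We write $\ip{u}{v}=u^*v$ and $\|u\|$ for the inner product and norm on $\C^n$. The operator and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$.

A finitely supported probability measure $\mu$ on $\R$ has distribution function $F(t)=\mu((-\infty,t])$ and quantile function $q(s)=\min\{t: F(t)\ge s\}$, $0<s<1$. If $F'$ and $q'$ belong to a second measure $\mu'$, then, as in~\cite{DY}, the Wasserstein distance is $W_p(\mu,\mu')=\|q-q'\|_{L^p(0,1)}$. For $p=1$ we have the familiar formula
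\begin{equation}\label{eq:area}
W_1(\mu,\mu')=\int_\R |F(t)-F'(t)|\,dt .
\end{equation}
Indeed, $q(s)\le t$ if and only if $s\le F(t)$. Both sides are therefore the area of the set of $(s,t)\in(0,1)\times\R$ for which exactly one of $s\le F(t)$ and $s\le F'(t)$ holds.

\begin{definition}[Power Spectrum~\cite{DY}]\label{def:ps}
Let $H\in\C^{n\times n}$ be Hermitian, with orthonormal eigenbasis $\phi_1,\dots,\phi_n$ and eigenvalues $\lambda_1,\dots,\lambda_n$, not necessarily distinct. The \emph{components} of a unit vector $f\in\C^n$ are $u_i=\ip{\phi_i}{f}\phi_i$, and its \emph{power spectrum} is the probability measure
\[
\mu_f^H=\sum_{i=1}^n\|u_i\|^2\,\delta_{\lambda_i}.
\]
\end{definition}

The total mass at $\lambda$ is $\|P_\lambda f\|^2$, where $P_\lambda$ is the orthogonal projection onto the $\lambda$-eigenspace. Any orthonormal eigenbasis thus gives the same measure.

\subsection{Connections to other stability arguments}\label{subsec:connections}

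This subsection serves for comparison and attribution only.

\subsubsection{Analytic perturbation theory}
The proof in~\cite{DY} expands the eigenprojections of $H+t\Delta$ in power series, following~\cite{Kato}. It estimates the motion of the eigenvalues and of the projections separately, computes the first-order term through reduced resolvents, and cancels the inverse eigengaps by a summation identity. A compactness argument then turns the resulting local estimate into a global one.

\subsubsection{Lipschitz functions of matrices}
The shortest route we know from results in the literature combines Kantorovich--Rubinstein duality with the inequality $\|g(H)-g(H')\|_{\mathrm F}\le \mathrm{Lip}(g)\|H-H'\|_{\mathrm F}$; see~\cite{Kittaneh} and~\cite[Section VII.5]{Bhatia}. It reads
\begin{equation}\label{eq:classical}
\begin{aligned}
W_1(\mu_f^H,\mu_f^{H'})
&=\sup_{\mathrm{Lip}(g)\le1}\ip{f}{(g(H)-g(H'))f}
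\le \sup_{\mathrm{Lip}(g)\le1}\|g(H)-g(H')\|_{\mathrm F}\\
&\le\|H-H'\|_{\mathrm F}\le\sqrt n\,\|H-H'\|_2 .
\end{aligned}
\end{equation}
The work here is in the quoted inequality. To prove it, one uses unitary invariance to compute both Frobenius norms with rows in an eigenbasis of $H$ and columns in an eigenbasis of $H'$. One then compares entries by applying, to both pairs of matrices, the identity
\begin{equation}\label{eq:identity}
\ip{u}{(H-H')v}=(\lambda-\lambda')\ip{u}{v}
\qquad\text{when } Hu=\lambda u,\ H'v=\lambda' v .
\end{equation}
This is the closest earlier argument to ours. We keep from it only the classical identity~\eqref{eq:identity}, which also underlies the Hoffman--Wielandt inequality~\cite{HW}. We dispense with duality, test functions, functions of matrices, and the passage to the Frobenius norm and back.

Deeper results give a better dependence on $n$. Improving estimates of Farforovskaya, who had linked the Kantorovich--Rubinstein metric to functions of operators in~\cite{Far68}, Aleksandrov and Peller~\cite[(1.2)]{AP} proved that
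\[
\|g(H)-g(H')\|_2\le C(1+\log n)\,\mathrm{Lip}(g)\,\|H-H'\|_2
\]
for an absolute constant $C$. By the first equality in~\eqref{eq:classical}, the constant $C(1+\log n)$ is valid for power spectra as well.

\subsubsection{The Kirkwood--Dirac distribution}
If $u_i$ and $v_j$ are the components of one vector in two orthonormal bases, then the array $\ip{u_i}{v_j}$ is known in physics as the Kirkwood--Dirac distribution~\cite{Kirkwood,Dirac}. It is well known that its marginals are the two measurement distributions, although its entries may be negative or non-real; see the survey~\cite{KD}. We use this array in the role of a transport plan.

\section{Stability Under Hermitian Perturbations}\label{sec:stability}

We now state the main theorem of~\cite{DY}. It places no restriction on eigenvalue multiplicities or on the size of the perturbation.

\begin{theorem}[{\cite[Theorem 3.1]{DY}}]\label{thm:main}
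For all Hermitian $H,H'\in\C^{n\times n}$ and every unit vector $f\in\C^n$,
\[
W_1(\mu_f^H,\mu_f^{H'})\le n\,\|H-H'\|_2 .
\]
\end{theorem}

\begin{remark}
The idea is to send the amount $\ip{u_i}{v_j}$ from the $i$th eigenvalue of $H$ to the $j$th eigenvalue of $H'$. These amounts need not be positive, but this does no harm, because $W_1$ depends only on the difference of the two measures. Each amount times its displacement is a matrix element of $H-H'$, so we never divide by an eigengap.
\end{remark}

\subsection{Stability via a complex transport plan}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $f=\sum_{i=1}^n u_i=\sum_{j=1}^n v_j$ into components as in Definition~\ref{def:ps}, with $Hu_i=\lambda_iu_i$ and $H'v_j=\lambda'_jv_j$. By orthogonality, $\|u_i\|^2=\ip{u_i}{f}=\sum_j\ip{u_i}{v_j}$, and likewise $\|v_j\|^2=\sum_i\ip{u_i}{v_j}$. Hence the distribution functions of the two power spectra satisfy
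\[
F(t)-F'(t)=\sum_{i,j}\ip{u_i}{v_j}\bigl(\one_{\lambda_i\le t}-\one_{\lambda'_j\le t}\bigr).
\]
The last factor is $\pm1$ for $t$ between $\lambda_i$ and $\lambda_j'$, and zero elsewhere. Moreover, $(\lambda_i-\lambda_j')\ip{u_i}{v_j}=\ip{Hu_i}{v_j}-\ip{u_i}{H'v_j}=\ip{u_i}{(H-H')v_j}$. Taking absolute values and integrating as in~\eqref{eq:area}, we get
\begin{equation}\label{eq:main}
W_1(\mu_f^H,\mu_f^{H'})
\le\sum_{i,j}\bigl|\ip{u_i}{(H-H')v_j}\bigr|
\le\|H-H'\|_2\sum_{i,j}\frac{\|u_i\|^2+\|v_j\|^2}{2}
=n\,\|H-H'\|_2,
\end{equation}
since $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=1$.
\end{proof}

\subsection{Sharper constants}

In~\eqref{eq:main} we bounded each term on its own. Summing over $j$ first recovers both bounds on $W_1$ in the second line of~\eqref{eq:classical}, and replaces $n$ by the size of the support of the signature.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, if either power spectrum has $m$ atoms, then
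\[
W_1(\mu_f^H,\mu_f^{H'})\le\min\bigl\{\sqrt m\,\|H-H'\|_2,\ \|H-H'\|_{\mathrm F}\bigr\}.
\]
\end{proposition}

\begin{proof}
By symmetry, we may assume that $\mu_f^H$ has $m$ atoms. Choose the eigenbasis of $H$ so that $\phi_1,\dots,\phi_m$ are the normalizations of the nonzero vectors $P_\lambda f$. Then $u_i=0$ for $i>m$. Let $\phi'_1,\dots,\phi'_n$ be the eigenbasis of $H'$, and put $\Delta=H-H'$. For any $w\in\C^n$, the Cauchy--Schwarz inequality gives
\[
\sum_j|\ip{w}{v_j}|=\sum_j|\ip{w}{\phi'_j}|\,|\ip{\phi_j'}{f}|\le\|w\|.
\]
We apply this with $w=\Delta u_i$ to the first bound in~\eqref{eq:main}, and use Cauchy--Schwarz again:
\[
W_1(\mu_f^H,\mu_f^{H'})\le\sum_{i=1}^m\|\Delta u_i\|
=\sum_{i=1}^m\|u_i\|\,\|\Delta\phi_i\|
\le\Bigl(\sum_{i=1}^m\|\Delta\phi_i\|^2\Bigr)^{1/2}.
\]
The last expression is at most $\sqrt m\,\|\Delta\|_2$ and at most $\|\Delta\|_{\mathrm F}$.
\end{proof}

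\begin{example}[Two atoms]
For $\varepsilon>0$, take
\[
H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
H'=H+\varepsilon\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
f=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.
\]
Then $\mu_f^H$ has mass $\frac12$ at each of $\pm1$. The eigenvalues of $H'$ are $\pm r$, where $r=\sqrt{(1+\varepsilon)^2+\varepsilon^2}$. Since $\mu_f^{H'}$ has mean $\ip{f}{H'f}=\varepsilon$, its masses at $\pm r$ are $\frac12(1\pm\varepsilon/r)$. By~\eqref{eq:area},
\[
W_1(\mu_f^H,\mu_f^{H'})=r-1+\varepsilon/r=2\varepsilon+O(\varepsilon^2),
\]
while both bounds in Proposition~\ref{prop:sharp} equal $2\varepsilon$. The proposition is therefore sharp for $m=n=2$.

The example also explains the restriction to $W_1$. The two quantile functions differ by $r+1>2$ on an interval of length $\varepsilon/(2r)$, so $W_p\ge2(\varepsilon/(2r))^{1/p}$. Letting $\varepsilon\to0$ shows that no Lipschitz bound holds for $p>1$.
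\end{example}

\section{Conclusion and Future Work}

The stability of power spectrum signatures follows from expanding one vector in two eigenbases and applying the triangle inequality. The matrices are compared directly, so degenerate spectra and large perturbations need no separate treatment. Our argument discards any cancellation among the amounts $\ip{u_i}{v_j}$, and it does not recover the logarithmic constant that follows from~\cite{AP}. It would be interesting to reach that constant by a comparably short argument starting from our formula for $F-F'$.

\end{document}
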